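\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\bf The round complexity of distributed variable screening for logistic regression with nonrandomly stored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many rounds of communication are needed for sure screening in a correctly specified logistic model when the machine that stores an observation may depend on its covariates and its response.
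There are $N$ observations and $p$ bounded, well-conditioned covariates, of which at most $p^{\gamma}$ are active, with $0<\gamma\le 1/5$.
Active coefficients are at least $N^{-\tau}$ in size, with $0<\tau<1/2$.
Each machine may post $p^{a}$ bits per round, for any fixed integer $a\ge3$.
If $\ln p\ll\ln N\le p^{\gamma/4}$ and there are at least $p^{10(a+1)}$ machines, then the optimal number of rounds is of order $\ln(\ln N/\ln p)$.
A sparsity-restricted Newton method attains this order.
The lower bound holds for arbitrary messages and unlimited computation, so no fixed number of rounds suffices, although one round suffices for linear regression.
Its proof reduces general procedures to linear summaries, with no dependence on the dimension of the local inputs.

\noindent{\bf KEY WORDS:} Communication rounds; Distributed learning; Logistic regression; Lower bounds; Variable screening.
\end{abstract}

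\section{Introduction}

Variable screening seeks a short list of covariates that contains all active ones \citep{fan2008}.
Marginal methods can miss a covariate whose effect is masked by others, and this has led to joint methods such as the sparse maximum likelihood estimator of \cite{xu2014}.
When the sample is spread over many machines, marginal statistics can be aggregated in one round of communication \citep{li2020}.
\cite{diao2024} proposed a joint method for generalized linear models that also takes one round.
It imposes an $\ell_0$ constraint on the surrogate likelihood of \cite{jordan2019}, and its analysis assumes that the first machine holds a random sample large enough to give a good initial estimator.

Data are often not stored at random.
Hospitals, for example, differ both in their patients and in their shares of cases.
This causes no difficulty in linear regression, because the local cross-product matrices can be added in one round.
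For logistic regression, the usual remedy is to iterate the Newton--Raphson method across the machines \citep{wu2012}, which takes about $\ln\ln N$ rounds.
Much work has tried to avoid this iteration, for instance by polynomial approximate sufficient statistics \citep{huggins2017} or by a pilot sample followed by one update \citep{wang2020}.
To keep the pooled accuracy, these two approaches need messages that outgrow every power of $p$ and $\ln N$.
This leaves a basic question: can some procedure screen weak signals in a fixed number of rounds, with messages of polynomial length, however the data are stored?

The lower bounds that we know do not answer it.
\cite{braverman2016} bounded the total number of bits needed for sparse estimation, and their bounds are at most linear in $p$ per machine.
\cite{dexter2024} bounded the size of a single summary that approximates the logistic loss on worst-case data.
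For distributed convex optimization, \cite{arjevani2015} bounded the number of rounds under a structural assumption on the algorithm, and asked for multi-round bounds without one.
A $\ln\ln$ lower bound is known for methods that query Hessians of an adversarial smooth function \citep{arjevani2019}.
These results do not apply to arbitrary messages about a correctly specified model.
There, every subpopulation identifies the parameter, and a procedure need not optimize the likelihood at all.

We show that the answer is no.
For messages of any fixed polynomial length, and sufficiently many machines, the number of rounds needed is of order $\ln(\ln N/\ln p)$ under the conditions of Section~\ref{SSP}.
Thus Newton's method uses the optimal order of rounds, and longer messages improve only the constant.
The lower bound holds even when every observation is stored on each machine with almost the same probability.

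The proof has two main parts.
The first shows that arbitrary messages from many machines reveal fine detail about the sum of their inputs only along a few linear directions.
Reductions of this kind are known for turnstile streams \citep{li2014} and for finite abelian groups \citep{hosseini2019}.
Our inputs are real vectors with more than $N$ coordinates, so we need a version that is free of the dimension, and we obtain it from a multiscale coupling.
We then approximate transcript probabilities by polynomials, an idea taken from \cite{razborov2003}.
The second part constructs a random design for which a few linear directions can raise the current error only to a bounded power.
The two parts are combined one round at a time, as in lower bounds for pointer chasing \citep{nisan1993}.

Section~\ref{method} describes the model and a multi-round screening method.
Section~\ref{SSP} states the upper and lower bounds, and Section~\ref{CR} discusses their limits.
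All proofs are in the Appendix.

\section{Methodology}\label{method}

\subsection{Logistic model and distributed procedures}

Let $y\in\{0,1\}$ and $\bX=(x_1,\dots,x_p)^\top$ satisfy
\begin{equation}\label{model}
\Pr(y\mid\bX)=\exp\{y\theta-b(\theta)\},\qquad \theta=\bX^\top\be^*,\qquad b(\theta)=\ln(1+e^\theta),
\end{equation}
and put $S^*=\{j:\beta_j^*\ne0\}$.
We write $[n]=\{1,\dots,n\}$.
The data are $N$ independent copies of $(\bX,y,\iota)$, where $\iota\in[m]$ is the machine that stores $(\bX,y)$.
The law of $\bX$ and the law of $\iota$ given $(\bX,y)$ are unknown.
Hence \eqref{model} holds for the pooled population, but it need not hold on any one machine.
Local sample sizes may be unequal, or zero.

Fix an integer $a\ge3$ and a number $\gamma\in(0,1/5]$, and let $q=\lfloor p^\gamma\rfloor$.
In each round of an \emph{$R$-round procedure}, machine 1 posts $p^a$ bits, and then machines $2,\dots,m$ simultaneously post $p^a$ bits each.
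A message may be any function of the sender's data, all earlier messages, and public or private random coins.
After round $R$, machine 1 uses the messages and its own data to output a set $\widehat S$ with at most $k$ elements.
The method of \cite{diao2024} is a one-round procedure in this sense.
A coordinator who holds no data and sends individual instructions to the machines is also covered, since everyone can compute those instructions.

\subsection{A multi-round screening method}

Let $\cL(\be)$ be the average of $b(\bX^\top\be)-y\bX^\top\be$ over all $N$ observations, and let
$\mathcal B=\{\be:\|\be\|_0\le q,\ \|\be\|_1\le1\}$.
For a large constant $C_0$ depending only on $a$, define
\[
e_1=C_0q\sqrt{\ln p/p},\qquad e_{t+1}=C_0q\max\big\{e_t^{a-1},\sqrt{\ln p/N}\big\}.
\]
Algorithm~\ref{alg} combines a pilot sample with Taylor steps.
For $a=3$ it is a sparsity-restricted Newton method.
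Its ingredients are standard, and it serves as the benchmark for the lower bound.
Every posted number is rounded toward zero to a multiple of $N^{-2}$.

\begin{algorithm}[H]
\caption{Sparsity-restricted Taylor screening}\label{alg}
\textbf{Step 1:} Each machine selects each of its observations independently with probability $p/N$, and posts at most $2p$ of the selected ones.

\textbf{Step 2:} Machine 1 computes the maximum likelihood estimator $\widehat\be^{(1)}$ over $\mathcal B$ from the posted observations.

\textbf{Step 3:} In round $t+1\le R$, machine 1 posts $\widehat\be^{(t)}$. The other machines post the derivatives of orders $1,\dots,a-1$ of their summed losses at this point.

\textbf{Step 4:} Machine 1 forms the Taylor polynomial $\ell_t$ of $\cL$ of degree $a-1$, and lets $\widehat\be^{(t+1)}$ minimize it over $\{\be\in\mathcal B:\|\be-\widehat\be^{(t)}\|_1\le e_t\}$. If rounds remain, go to Step 3.

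\KwOut{the support $\widehat S$ of $\widehat\be^{(R)}$.}
\end{algorithm}

\section{Sure screening property}\label{SSP}

All limits are taken as $p\to\infty$.
The constants $c,C>0$ depend only on $a$ and $\gamma$, and $\lambda_{\min}$ denotes the smallest eigenvalue.
We use three conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $\ln p\le\ln N\le p^{\gamma/4}$.
\item $\|\be^*\|_0\le q$, $\|\be^*\|_1\le1$ and $\min_{j\in S^*}|\beta_j^*|\ge\delta$.
\item $\max_j|x_j|\le1$ and $\lambda_{\min}(\E\bX\bX^\top)\ge1/2$.
\end{enumerate}
Condition (C1) lets $N$ range from $p$ to $\exp(p^{\gamma/4})$.
Smaller samples raise no question, since one message can then hold all the data.
Conditions (C2) and (C3) keep the natural parameter bounded and the information matrix bounded below, so the pooled problem is regular.
Let $\mathcal P(\delta)$ be the class of laws of $(\bX,y,\iota)$ that satisfy \eqref{model}, (C2) and (C3).

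\begin{theorem}\label{thm:upper}
Suppose that (C1) holds, $k\ge q$, and
\[
\delta>\max\big\{p^{-(a-1)^{R-1}/11},\ C_0q\sqrt{\ln p/N}\big\}.
\]
Then, for any $m$, Algorithm~\ref{alg} is an $R$-round procedure with $\inf_{\mathcal P(\delta)}\Pr(S^*\subset\widehat S)\to1$.
\end{theorem}

The detectable signal in Theorem~\ref{thm:upper} falls doubly exponentially in $R$.
Our main result is that no procedure does essentially better.

\begin{theorem}\label{thm:lower}
Suppose that (C1) holds, $m\ge p^{10(a+1)}$ and $R\le\ln p$.
There is a constant $C$ such that, if
\[
0<\delta\le\exp\big\{-C(300a/\gamma)^R\sqrt{\ln N\,\ln p}\big\},
\]
then every $R$-round procedure satisfies
\[
\inf_{\mathcal P(\delta)}\Pr(S^*\subset\widehat S)\le k/p+o(1).
\]
For $m=p^{10(a+1)}$, the same holds over the subclass in which $|m\Pr(\iota=i\mid\bX,y)-1|\le3/p$ for all $i$.
\end{theorem}

In other words, some active covariate is retained hardly more often than it would be by a random list.
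For fixed $R$ and $\ln N/\ln p\to\infty$, the undetectable signal is as large as $N^{-o(1)}$, while the pooled data detect $N^{-1/2+o(1)}$.
For each fixed $R$ and $\tau>0$, the signal $N^{-\tau}$ is already undetectable when $N$ is a sufficiently large fixed power of $p$.
The theorem also restricts estimation: if an estimator has $\ell_\infty$ error below $\delta/2$, its $q$ largest coordinates in absolute value include $S^*$.

Let $R^*$ be the least $R$ for which some $R$-round procedure has $\inf_{\mathcal P(\delta)}\Pr(S^*\subset\widehat S)\ge2/3$.

\begin{theorem}\label{thm:rounds}
Suppose that (C1) holds, $\ln N/\ln p\to\infty$, $m\ge p^{10(a+1)}$, $q\le k\le p/2$, and $\delta=N^{-\tau}$ for a fixed $\tau\in(0,1/2)$. Then
\[
\frac{\ln(\ln N/\ln p)}{2\ln(300a/\gamma)}-O(1)\ \le\ R^*\ \le\ \frac{\ln(\ln N/\ln p)}{\ln(a-1)}+O(1).
\]
\end{theorem}

Thus $R^*$ is of order $\ln\ln N$ whenever $\ln N\ge(\ln p)^2$.
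Theorem~\ref{thm:rounds} also shows what longer messages are worth.
For fixed $\gamma$, both leading constants are of order $1/\ln a$, and their ratio tends to $2$ as $a$ grows.

We outline the proof of Theorem~\ref{thm:lower}.
Each machine samples from a randomly perturbed probability table, and the tables add up to an exact logistic law.
We then give each machine a noisy copy of its table in place of its sample (Lemma~\ref{lem:game}).
Lemmas~\ref{lem:smooth} and~\ref{lem:stable} show that a round can detect a small change in $\be$ only through a linear statistic of the pooled table that has very small variance.
This statistic must lie in a space of polynomial dimension that is fixed before the round.
Lemma~\ref{lem:rank} shows that, while $\be$ is uncertain at scale $\epsilon$, every normalized statistic in such a space is likely to have variance at least $\epsilon^{C}$.

\section{Conclusion}\label{CR}

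Under the conditions of Theorem~\ref{thm:rounds}, joint screening in logistic regression cannot be done in a fixed number of rounds with messages of polynomial length.
The iteration in Newton's method is therefore needed by every procedure that must work however the data are stored.

The lower bound uses storage that depends slightly on the response, so it does not apply to the exactly random storage assumed by \cite{diao2024}.
It needs polynomially many machines and a sample that is much larger than $p$, and its constants are large.
We have not determined the exact leading constant of $R^*$, nor treated a bounded number of machines or other response families.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

Throughout, $p$ is sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every message has $O(p^{a-1}\ln N)\le p^a$ bits.
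By Hoeffding's inequality, with probability tending to one, the entries of $\nabla\cL(\be^*)$ and the errors of the sample second moments of $\bX$ are all at most $C\sqrt{\ln p/N}$.
Since $q\sqrt{\ln p/N}\to0$ and $b''\ge1/6$ on $[-1,1]$, every $\be\in\mathcal B$ then satisfies
\[
\cL(\be)-\cL(\be^*)\ge cq^{-1}\|\be-\be^*\|_1^2-C\sqrt{\ln p/N}\,\|\be-\be^*\|_1 .
\]
Consequently, if $\ell(\be)\le\ell(\be^*)$ for a function $\ell$ with $\|\nabla\ell-\nabla\cL\|_\infty\le\eta$ on the segment from $\be^*$ to $\be$, then
\begin{equation}\label{basic}
\|\be-\be^*\|_1\le Cq\big(\eta+\sqrt{\ln p/N}\big).
\end{equation}
With probability tending to one, the pilot sample is an independent sample from the pooled law, of size between $p/2$ and $2p$.
The same argument for this sample, with a rounding error $\eta=O(N^{-2})$, gives $\|\widehat\be^{(1)}-\be^*\|_1\le e_1$.

If $\|\widehat\be^{(t)}-\be^*\|_1\le e_t\le1$, then $\be^*$ is feasible in Step 4, and Taylor's theorem allows $\eta=C(e_t^{a-1}+N^{-2})$ in \eqref{basic}.
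Rounding the new iterate costs at most $qN^{-2}$, so $\|\widehat\be^{(t+1)}-\be^*\|_1\le e_{t+1}$ when $C_0$ is large.
Finally, $\bar e_t=C_0qe_t$ satisfies $\bar e_1\le p^{-1/11}$ and $\bar e_{t+1}\le\max\{\bar e_t^{\,a-1},C_0^2q^2\sqrt{\ln p/N}\}$.
Hence $e_R<\delta$, which implies $S^*\subset\widehat S$.
\end{proof}

The proof of Theorem~\ref{thm:lower} requires a construction and four lemmas.
Extra machines may be left empty and simulated with public coins, so we take $m=p^{10(a+1)}$ and put $m'=m-1$. Set
\begin{gather*}
d=\lceil24(a+1)/\gamma\rceil,\qquad s=\lfloor p^{\gamma/2}\rfloor,\qquad L=\big\lceil\sqrt{\ln N/\ln p}\,\big\rceil,\\
w=p^d,\qquad H=w^{3L},\qquad B=p^{a+1},\qquad \kappa=5B .
\end{gather*}
By (C1), we have $Ls+1\le q$, $H^L\ge N^{3d}$, $\ln H^L=O(\ln N)$ and $\ln H=o(s^{1/3})$.

Two classical inequalities will be used.
By \cite{talagrand1996}, any law $\nu$ on a Euclidean space is the law of $G+\Delta$ for some pair with $G\sim N(0,\I)$ and $\E|\Delta|^2\le2\KL(\nu\,\|\,N(0,\I))$.
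By Markov's inequality, a polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ has derivative at most $D^2$ there.
By duality, this also holds for polynomials with values in a normed space.

\medskip\noindent\textit{The design.}
Choose disjoint sets $S_1,\dots,S_L\subset[p]$ of size $s$, with union $S_0$.
Fix signs $v_{\alpha j}$, $\alpha\in[H]$, $j\in[p]$, such that
\begin{equation}\label{signs}
\Big|\sum_\alpha v_{\alpha j}\Big|\le\frac H{p^2},\qquad
\Big|\sum_\alpha v_{\alpha j}v_{\alpha j'}\Big|\le\frac H{p^2},\qquad
\Big|\sum_{j\in S_l}v_{\alpha j}v_{\alpha'j}\Big|\le s^{2/3}
\end{equation}
for all $j\ne j'$, $\alpha\ne\alpha'$ and $l\in[L]$.
Random signs have these properties with high probability, by Hoeffding's inequality.
A \emph{cell} is a point $c\in[H]^L$.
Its covariates are $x_j(c)=v_{c_lj}$ for $j\in S_l$, and $x_j(c)=v_{c_1j}$ for $j\notin S_0$.
For a uniform cell, $\lambda_{\min}(\E\bX\bX^\top)\ge1-1/p$.
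We regard $x_j$ and $\theta=\sum_j\beta_jx_j$ as functions of the cell.

For a function $\varphi$ of the cell and $J\subset[L]$, let $\varphi_J$ be the result of summing out the coordinates outside $J$.
With $K=(\mathbf 1\mathbf 1^\top+w\I_H)^{\otimes L}$, define
\[
\|\varphi\|_*^2=\varphi^\top K\varphi=\sum_{J\subset[L]}w^{|J|}\|\varphi_J\|_2^2 .
\]
Multiplication by $x_j$ acts on one tensor factor, and the eigenvalues of that factor of $K$ lie in $[w,w+H]$.
It therefore has operator norm at most $H$, for $\|\cdot\|_*$ and for the dual norm.
Multiplication by $e^\theta$ has norm at most $\exp(H\|\be\|_1)$, also for complex $\be$.

Let $E$ be the space of \emph{tables} $f=(f_0,f_1)$, that is, of functions of $(c,y)$, with the Euclidean norm
$|f|^2=f_0^\top K^{-1}f_0+f_1^\top K^{-1}f_1$.
A standard Gaussian vector in $E$ consists of two independent $N(0,K)$ functions.

\medskip\noindent\textit{The random tables.}
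Let $\|\be\|_1\le H^{-2}$.
Let $u\sim N(0,K)$, let $\zeta$ be an independent table with independent $N(0,w^L)$ entries, and put $V=ue^{y\theta}+\zeta$.
Write $\cC_{\be}$ for the covariance operator of $V$ on $E$.
If $\psi_y=K^{-1}f_y$ for $y=0,1$, then
\begin{equation}\label{form}
|f|^2=\|\psi_0\|_*^2+\|\psi_1\|_*^2,\qquad
\langle f,\cC_{\be}f\rangle=\|\psi_0+e^\theta\psi_1\|_*^2+w^L\big(\|\psi_0\|_2^2+\|\psi_1\|_2^2\big).
\end{equation}
In particular, $0\prec\cC_{\be}\preceq4\I$.
Take an independent $V'\sim N(0,\I-\cC_{\be}/16)$ and independent standard Gaussian tables $g_i,\xi_i$, $2\le i\le m$.
With $\bar g$ the average of the $g_i$, define
\[
A=\frac V4+V',\qquad Z=\frac V4-V',\qquad h_i=\frac A{\sqrt{m'}}+g_i-\bar g,\qquad
\mu_{\be}=\frac{mH}{\sqrt{m'}}(e^{y\theta}-1).
\]
For every $\be$, the tables $h_2,\dots,h_m$ are independent and standard Gaussian, with sum $\sqrt{m'}A$.
The table $Z$ is standard Gaussian and depends on them only through $A$.
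The cross-covariance of $Z$ and $A$ is $\rho_{\be}=\cC_{\be}/8-\I$.
Both $\rho_{\be}$ and $\mu_{\be}$ extend holomorphically in $\be$.
The operator bounds above and $\mathbf 1^\top K^{-1}\mathbf 1\le1$ give
\begin{equation}\label{lip}
\|\rho_{\be}-\rho_{\be'}\|+|\mu_{\be}-\mu_{\be'}|\le H^3\|\be-\be'\|_1
\end{equation}
for complex $\be,\be'$ of $\ell_1$ norm at most $H^{-2}$.

In the \emph{Gaussian game}, player 1 receives $Z+\mu_{\be}$, and player $i\ge2$ receives $h_i+\xi_i/N$.
There are $T=R+1$ stages.
In each stage, players $2,\dots,m$ post messages simultaneously, and then player 1 posts a message.
Message lengths are fixed, and each player posts at most $B$ bits in total.

\begin{lemma}\label{lem:game}
Every $R$-round procedure yields a strategy for the game, ending with a set $\widehat S$ of size at most $k$, that has the following property.
Uniformly over $\|\be\|_1\le H^{-2}$, the law of $\widehat S$ is within $o(1)$ in total variation of the law of the output of the procedure on a sample from a random law $P$.
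Each value of $P$ satisfies \eqref{model} with $\be^*=\be$, (C3), and $|mP(\iota=i\mid\bX,y)-1|\le3/p$.
\end{lemma}

\begin{proof}
Put $D_1=1+\sqrt{m'}(Z+\mu_{\be})/H$ and $D_i=1+h_i/H$ for $i\ge2$.
Let $D_i^\circ$ be the same tables with $\zeta$ replaced by zero.
Each $D_i-D_i^\circ$ is a constant multiple of $\zeta$, and
\begin{equation}\label{pooled}
\sum_{i=1}^mD_i^\circ=e^{y\theta}\big\{m+\sqrt{m'}\,u/(2H)\big\}.
\end{equation}
With probability $1-o(1)$, all entries of $u,\zeta,V',g_i,\xi_i$ are at most $p(1+w)^{L/2}$ in size.
We condition on this event.
The entries of $\zeta$ remain symmetric, mutually independent, and independent of the other variables.
All entries of $D_i$ and $D_i^\circ$ now lie within $1/p$ of $1$.
Let $P$ give mass $D_i^\circ(c,y)/W$ to $(\bX(c),y,i)$, where $W$ is the normalizing constant.
It has the stated properties, by \eqref{signs} and \eqref{pooled}.

In the game, each player computes its table, which is $D_1$ or $D_i+\xi_i/(HN)$, and truncates the entries to $[1/2,2]$.
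In stage 1, it posts the mean entry to precision $N^{-2}$.
Public coins assign $N$ indices independently to the players, with probabilities proportional to these means.
Each player draws its observations from its own normalized table.
The players then run the procedure, with the first message of machine 1 appended to stage 1.
Each posts at most $Rp^a+p+O(\ln N)\le B$ bits.

One simulated observation has mass function $\{1+O(1/(pN))\}D_i(c,y)/W'$, where $W'$ is the total of all entries of the $D_i$.
Given the $D_i^\circ$, the quantity $W'/W-1$ is an average of $2H^L\ge N^7$ independent symmetric variables bounded by $1$.
It exceeds $N^{-2}$ in size with probability at most $2\exp(-N^3/2)$, and so $\E|(W'/W)^N-1|=o(1)$.
The law of the simulated sample is thus within $o(1)$ in $\ell_1$ of
$\E_\zeta\prod_{n\le N}\{D_{i_n}(c^{(n)},y_n)/W\}$.
This equals $P^{\otimes N}$ on samples with distinct cells, and such samples have $P^{\otimes N}$-probability $1-O(N^2/H^L)$.
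\end{proof}

The next lemma holds in every finite dimension.
We write $P_{\cM}$ for the orthogonal projection onto $\cM$.

\begin{lemma}\label{lem:smooth}
Let $\kappa$ be a sufficiently large integer.
Let $(h_i,M_i)$, $i\in[\kappa^8]$, be independent pairs, with $h_i$ in a Euclidean space and $M_i$ discrete.
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\E\,\KL\{\mathrm{Law}(h_i\mid M_i)\,\|\,N(0,\I)\}\le\kappa$;
\item $h_i=h_i'+2^{-\kappa/2}\xi_i'$, where $\xi_i'$ is standard Gaussian and independent of $(h_i',M_i)$.
\end{enumerate}
Then there is a nonrandom subspace $\cM$ of dimension at most $128\kappa^2$ with the following property.
Replacing $h_1$ by $P_{\cM}h_1+P_{\cM^\perp}G$, with $G$ an independent standard Gaussian vector, changes the law of $(\sum_ih_i,M_1,M_2,\dots)$ by at most $1/4$ in total variation.
\end{lemma}

\begin{proof}
We start with a representation.
Fix a subspace $\mathcal N$ and $\sigma\in(0,1]$.
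Let $\tilde h_i=\sqrt{1-\sigma^2}h_i+\sigma\tilde\xi_i$, with a new standard Gaussian $\tilde\xi_i$, and put $Y_i=(M_i,P_{\mathcal N}h_i,\tilde h_i)$.
If $h_i$ were standard Gaussian given $M_i$, then $P_{\mathcal N^\perp}h_i$ given $Y_i$ would be Gaussian with covariance $\sigma^2P_{\mathcal N^\perp}$.
By (i) and the chain rule, the true conditional law has expected divergence at most $\kappa$ from this one.
Talagrand's inequality, applied conditionally on $Y_i$, gives
\begin{equation}\label{rep}
h_i=P_{\mathcal N}h_i+\sqrt{1-\sigma^2}P_{\mathcal N^\perp}\tilde h_i+\sigma(G_i+\Delta_i),\qquad \E|\Delta_i|^2\le2\kappa .
\end{equation}
Here $G_i,\Delta_i\in\mathcal N^\perp$, and $G_i$ is standard Gaussian in $\mathcal N^\perp$ and independent of $Y_i$.

Put $\eta=1/(16\kappa)$, $r=300\kappa/\eta$, $n=(r/\eta)^2$ and $\sigma_j=2^{j-\kappa}$.
Choose disjoint batches $0,1,\dots,\kappa$ of $n$ indices each, avoiding index $1$.
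This is possible because $n=O(\kappa^6)$.
We construct subspaces $\cM_0\subset\dots\subset\cM_\kappa$, with $\dim\cM_j\le128j\kappa$, that satisfy the following claim.

\smallskip\noindent\emph{Claim.}
Adding any fixed $e\perp\cM_j$ with $|e|\le r\sigma_j$ to the sum over batches $0,\dots,j$ changes the joint law of this sum and the corresponding $M_i$ by at most $(2j+1)\eta$.
\smallskip

For $j=0$, take $\cM_0=\{0\}$ and use (ii), since $r2^{-\kappa}\le\eta2^{-\kappa/2}$.
For $j\ge1$, apply \eqref{rep} to batch $j$, with $\mathcal N=\cM_{j-1}$ and $\sigma=\sigma_j$.
For a unit vector $v\perp\cM_{j-1}$, let
\[
\chi(v)=\frac1n\sum_i\E\{\sgn\langle v,G_i\rangle\,\Delta_i\},
\]
where the sum is over batch $j$.
For orthonormal $v_1,v_2,\dots$, the variables $\sgn\langle v_l,G_i\rangle$ are orthonormal in $L^2$.
Bessel's inequality and convexity therefore give $\sum_l|\chi(v_l)|^2\le2\kappa$.
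Form $\cM_j$ by adjoining to $\cM_{j-1}$ a maximal orthonormal family with $|\chi(v_l)|>1/8$.
This adds at most $128\kappa$ dimensions, and $|\chi(v)|\le1/8$ for every unit vector $v\perp\cM_j$.

Write $e=\sigma_jtv$ with such a $v$ and $0\le t\le r$, and put $\varrho=t\sqrt{\pi/2}/n$.
Modify the members of batch $j$ independently, as follows.
If $\langle v,G_i\rangle<0$, then with probability $\varrho$ reflect $G_i$ in $v^\perp$ and redraw $\Delta_i$ from its conditional law given $Y_i$ and the new $G_i$.
Keep $Y_i$, and recompute $h_i$ from \eqref{rep}.
The new law of $(Y_i,G_i,\Delta_i)$ has density $1+\varrho\sgn\langle v,G_i\rangle$ with respect to the old one.
By Pinsker's inequality, the law of the whole batch changes by at most $\sqrt{n\varrho^2/2}\le\eta$.

Let $\sigma_jD\in\cM_{j-1}^\perp$ be the resulting change in the batch sum. Then
\[
\E D=tv+n\varrho\chi(v),\qquad \E|D-\E D|^2\le3n\varrho(4+2\kappa+2\kappa)\le31\kappa r .
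\]
Since $n\varrho|\chi(v)|\le0.16r$, Chebyshev's inequality gives $\Pr(|D-tv|>r/2)\le\eta$.
Outside this event, $\sigma_jD-e$ is orthogonal to $\cM_{j-1}$ and has length at most $r\sigma_{j-1}$.
Conditionally on batch $j$, the earlier batches absorb this difference at a cost of at most $(2j-1)\eta$.
Adding the three errors proves the claim.

Finally, take $\cM=\cM_\kappa$ and apply \eqref{rep} to $h_1$, with $\mathcal N=\cM$ and $\sigma=1$.
The replacement in the lemma amounts to deleting $\Delta_1\in\cM^\perp$.
We have $\Pr(|\Delta_1|>r)\le\eta$, so the claim bounds the total change by $(2\kappa+2)\eta\le1/4$.
\end{proof}

For a strategy without public coins, let $P_{\be}^t$ be the law of the transcript of the first $t$ stages.
Let $\lambda(\be,\cM)$ be the minimum of $\langle f,\cC_{\be}f\rangle$ over unit vectors $f\in\cM$, with $\lambda(\be,\{0\})=\infty$.

\begin{lemma}\label{lem:stable}
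Fix a strategy without public coins, and $t\in[T]$.
To each transcript $\pi$ of $t-1$ stages one can attach a subspace $\cM(\pi)\subset E$, of dimension at most $\kappa^4$ and not depending on $\be$, such that
\[
\TV(P_{\be}^t,P_{\be_0}^t)\le P_{\be_0}^{t-1}\{\pi:\lambda(\be_0,\cM(\pi))<\lambda_0\}+2/H
\]
whenever $0<\lambda_0\le1$, $\|\be_0\|_1\le H^{-3}$ and $\|\be-\be_0\|_1\le\lambda_0H^{-6}$.
\end{lemma}

\begin{proof}
\textit{Step 1: factorization.}
Each message depends only on the sender's input, its private coins and the earlier messages.
The probability of a transcript $\pi$ is therefore
\[
\E\Big\{f_{1,\pi}(Z+\mu_{\be})\prod_{i\ge2}f_{i,\pi}(h_i)\Big\}.
\]
Here $f_{i,\pi}\in[0,1]$ is the probability that player $i$ posts its part of $\pi$ when shown the rest, averaged over $\xi_i$ if $i\ge2$.
The displayed probability is at most $w_\pi=\prod_{i\ge2}\E f_{i,\pi}(h_i)$, which is free of $\be$.

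If the messages of player 1 are prescribed, the numbers $w_\pi$ add up to one.
Hence $\sum_\pi w_\pi\le2^B$.
Prescribing the messages of player $i$ as well gives $\sum_\pi\prod_{l\ne1,i}\E f_{l,\pi}(h_l)\le2^{2B}$.
Call $\pi$ \emph{heavy} if $\E f_{i,\pi}(h_i)\ge2^{-4B}$ for all $i\ge2$.
The other transcripts have total probability at most $m2^{-2B}$, and we give them $\cM(\pi)=\{0\}$.

\smallskip\noindent\textit{Step 2: smoothing.}
Fix a heavy transcript $\pi$ of $t-1$ stages.
Condition each player $i\ge2$ separately on posting its part of $\pi$, and let $M_i$ be its next message.
The resulting independent pairs $(h_i,M_i)$ satisfy (i) of Lemma~\ref{lem:smooth}, because the expected divergence is at most $(4B+B)\ln2$.
They satisfy (ii), because a player sees only $h_i+\xi_i/N$, and given this input $h_i$ is Gaussian with covariance $\I/(1+N^2)$.

Apply Lemma~\ref{lem:smooth} to $\kappa$ disjoint groups of $\kappa^8$ players, which is possible since $m'\ge\kappa^9$.
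Put any unused players into the last group; this does not increase the total variation error.
Let $\cM(\pi)$ be the sum of the $\kappa$ subspaces.
Write $P=P_{\cM(\pi)^\perp}$ and $Q=(\I-P/m')^{1/2}$.

Fix a value $M$ of the new messages.
Let $\nu_j$ be the standard Gaussian law of the $n_j$ tables in group $j$, weighted by $\prod_if_{i,(\pi,M)}(h_i)$ and mapped to their sum.
Let $\tilde\nu_j$ be the corresponding measure after the replacement in Lemma~\ref{lem:smooth}.
Both lie between $0$ and $N(0,n_j\I)$.
Moreover, $\tilde\nu_j$ is the convolution of $N(0,P)$ with a measure between $0$ and $N(0,n_j\I-P)$.
With $\varepsilon_j=\nu_j-\tilde\nu_j$, we have
\begin{equation}\label{tele}
\nu_1*\dots*\nu_\kappa=\varepsilon_1*\dots*\varepsilon_\kappa
+\sum_{j=1}^\kappa\varepsilon_1*\dots*\varepsilon_{j-1}*\tilde\nu_j*\nu_{j+1}*\dots*\nu_\kappa .
\end{equation}
By Lemma~\ref{lem:smooth}, the total mass of $|\varepsilon_1*\dots*\varepsilon_\kappa|$, summed over $M$, is at most $2^{-\kappa}w_\pi$.
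The sum in \eqref{tele} is the convolution of $N(0,P)$ with a signed measure whose density with respect to $N(0,m'Q^2)$ is at most $\kappa$ in size.

Given $A$, the table $Z$ has law $N(\rho_{\be}A,\I-\rho_{\be}^2)$.
It follows that each extension $\pi'$ of $\pi$ to $t$ stages has a function $F_{\pi'}$, free of $\be$ and bounded by $\kappa$, such that
\begin{equation}\label{approx}
\sum_{\pi'}|P_{\be}^t(\pi')-\widetilde P_{\be}(\pi')|\le2^{-\kappa}w_\pi,\qquad
\widetilde P_{\be}(\pi')=\E\{F_{\pi'}(A_0)f_{1,\pi'}(Z+\mu_{\be})\}.
\end{equation}
Here $Z$ and $A_0$ are standard Gaussian with cross-covariance $\rho_{\be}Q$.
We have used that the $f_{1,\pi'}$ add up to at most one over the last message of player 1.

\smallskip\noindent\textit{Step 3: analytic continuation.}
Call a heavy $\pi$ \emph{good} if $\lambda(\be_0,\cM(\pi))\ge\lambda_0$.
For a good $\pi$ and a unit vector $f$, put $x=|(\cC_{\be_0}/8)^{1/2}Qf|$.
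Splitting $f$ along $\cM(\pi)$ gives $x+2|Pf|\ge\sqrt{\lambda_0/8}$.
Since $\I-\rho_{\be_0}^2\succeq\cC_{\be_0}/8$, the Cauchy--Schwarz inequality yields
\[
1-|\rho_{\be_0}Qf|^2\ge x^2+|Pf|^2/m'\ge\lambda_0/(32m).
\]
Thus $\|\rho_{\be_0}Q\|\le1-2\eta$, where $\eta=\lambda_0/(128m)$.
Let $\be(z)=\be_0+zH^2(\be-\be_0)$ for complex $|z|<4$.
By \eqref{lip}, we have $\|\rho_{\be(z)}Q\|\le1-\eta$ and $|\mu_{\be(z)}-\mu_{\be_0}|\le\eta$.

Put $\sigma^2=1-(1-\eta)^2$, $\Gamma_z=\rho_{\be(z)}Q/(1-\eta)$ and $a_z=(\mu_{\be(z)}-\mu_{\be_0})/\sigma$.
Then $\|\Gamma_z\|\le1$ and $|a_z|\le1$.
With $\xi$ standard Gaussian and the inner product extended bilinearly, define
\[
\Phi_z(v)=\E\big[f_{1,\pi'}\{(1-\eta)v+\sigma\xi+\mu_{\be_0}\}\exp\{\langle a_z,\xi\rangle-\langle a_z,a_z\rangle/2\}\big].
\]
This is holomorphic in $z$ and bounded by $e^{1/2}$.
For real $z$, the Gaussian shift formula and Mehler's formula give
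\[
\widetilde P_{\be(z)}(\pi')=\sum_{j\ge0}\big\langle\Phi_z^{(j)},\Gamma_z^{\otimes j}F_{\pi'}^{(j)}\big\rangle,
\]
where $(j)$ denotes the normalized tensor of Hermite coefficients of degree $j$.
By the Cauchy--Schwarz inequality and Parseval's identity, this series converges uniformly on $|z|<4$.
Its sum is holomorphic there and bounded by $2\kappa$.

\smallskip\noindent\textit{Step 4: polynomial approximation.}
The Taylor polynomial of degree $m\kappa$ approximates this sum within $\kappa4^{-m\kappa}$ on $[-1,1]$.
There are at most $2^{mB}$ transcripts.
Consider the vector of probabilities $P^t_{\be(z)}(\pi')$, indexed by all extensions of good transcripts.
By \eqref{approx} and $\sum_\pi w_\pi\le2^B$, it is within $2^{-B}$ in $\ell_1$ of a vector polynomial of degree $m\kappa$, uniformly over $z\in[-1,1]$.
That polynomial has $\ell_1$ norm at most $2$ on $[-1,1]$, so its derivative has norm at most $2(m\kappa)^2$ by Markov's inequality.
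Comparing $z=0$ with $z=H^{-2}$, we obtain
\[
\TV(P_{\be}^t,P_{\be_0}^t)\le P_{\be_0}^{t-1}(\pi\text{ is not good})+2(m\kappa)^2H^{-2}+2^{1-B}.
\]
Together with Step 1, this proves the lemma.
\end{proof}

The last lemma is where the logistic link matters.
Its algebraic step is a form of the binomial identity behind the classical Pad\'e approximants of the exponential function.

\begin{lemma}\label{lem:rank}
Let $\cM\subset E$ be a fixed subspace of dimension $n\le\kappa^4$, and let $0<\epsilon\le H^{-4}$.
Let $\be$ be supported on $S_0$, with $\|\be\|_1\le H^{-3}$ and with independent coordinates, each uniform on an interval of length $\epsilon$ in $[0,\infty)$.
Then $\Pr\{\lambda(\be,\cM)<\epsilon^{8d+7}\}\le1/H$.
\end{lemma}

\begin{proof}
\textit{Step 1: a family with small derivatives.}
We may assume that $n\ge1$.
Identify $f\in E$ with $(\psi_0,\psi_1)$ as in \eqref{form}.
Let $\mathsf G(\be)\succ0$ be the matrix of the form $\langle f,\cC_{\be}f\rangle$ in an orthonormal basis of $\cM$.
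Each column of its adjugate defines a function $\psi(\be)\in\cM$ and a residual $r(\be)=\psi_0+e^\theta\psi_1$.
Since $x_j=\pm1$, this residual and all its partial derivatives are Laurent polynomials in each $e^{\beta_j}$, with exponents in $[-2n,2n]$.

Let $g$ be such a Laurent polynomial, with all variables but $\beta_j$ fixed.
Write $g=t^{-2n}\Pi(t)$ with $t=e^{\beta_j}$.
Unless it vanishes identically, $\|\Pi(t)\|_*^2$ is a real polynomial with at most $8n$ complex roots.
With probability at least $1-16nH^{-2}$, the realized $t$ is at distance at least $\epsilon H^{-2}$ from all of them.
In that case, $\|\Pi\|_*^2$ grows by at most a factor $e$ on the real interval of radius $\epsilon H^{-2}/(8n)$ around $t$.
Markov's inequality then gives, with $\partial_j=\partial/\partial\beta_j$,
\[
\|\partial_jg\|_*\le Cn^3H^2\epsilon^{-1}\|g\|_*\le\epsilon^{-2}\|g\|_* .
\]
Apply this to all $n$ residuals, all their derivatives of order at most $2d$, and all $j\in S_0$.
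Outside an event of probability at most $32n^2p^{2d+1}H^{-2}\le1/H$, every derivative of every residual $r$, of order at most $2d+1$, has norm at most $\epsilon^{-4d-2}\|r\|_*$.

Fix $\be$ outside this event, and suppose that $\lambda(\be,\cM)<\epsilon^{8d+7}$.
We derive a contradiction.
Since $\operatorname{tr}\mathsf G^{-1}/\operatorname{tr}\mathsf G^{-2}\le n\lambda_{\min}(\mathsf G)$, some column of the adjugate has Rayleigh quotient at most $\epsilon^{8d+6}$.
Multiply that function $\psi$ by a constant, so that it is a unit vector at $\be$, and put $\varphi=e^\theta\psi_1$.
By \eqref{form}, all derivatives of $r$ of orders $0,\dots,2d+1$ have norm at most $\epsilon$ at $\be$.
Also,
\begin{equation}\label{phi}
\|\varphi\|_*\ge1/4,\qquad w^{L/2}\|\varphi\|_2\le2\epsilon .
\end{equation}
The first bound follows from $1\le\|\psi_0\|_*+\|\psi_1\|_*\le\|r\|_*+3\|\varphi\|_*$.

\smallskip\noindent\textit{Step 2: a block on which $\varphi$ is spread out.}
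Choose $J\subset[L]$ to maximize $w^{|J|}\|\varphi_J\|_2^2$.
The maximum is at least $2^{-L}/16$, so \eqref{phi} gives $J\ne[L]$ and $\|\varphi_J\|_2\ge1/H$.
Pick $l\notin J$ and put $J'=J\cup\{l\}$.
Let $\omega_\alpha$ be the $\ell_2$ norm of the slice of $\varphi_{J'}$ on which $c_l=\alpha$. Then
\[
\omega:=\sum_\alpha\omega_\alpha\ge\|\varphi_J\|_2,\qquad
\sum_\alpha\omega_\alpha^2=\|\varphi_{J'}\|_2^2\le\omega^2/w .
\]
The set $\mathcal A=\{\alpha:\omega_\alpha\ge\omega/(2H)\}$ carries at least half of $\omega$.
Hence $|\mathcal A|\ge w/4$, by the Cauchy--Schwarz inequality.
Define a linear map from functions of the cell to $\mathbb R^{\mathcal A}$ by
\[
(\Theta g)_\alpha=\langle g_{J'}(\cdot,\alpha),\varphi_{J'}(\cdot,\alpha)\rangle/\omega_\alpha^2 .
\]
It satisfies $\Theta\varphi=\mathbf 1$, $\|\Theta g\|_2\le2H^2\|g\|_*$, and $(\Theta(x_jg))_\alpha=v_{\alpha j}(\Theta g)_\alpha$ for $j\in S_l$.

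\smallskip\noindent\textit{Step 3: a low-rank approximation.}
Let $\mathcal W$ be the span of the functions $\mathsf m\psi_0'$ and $\mathsf me^\theta\psi_1'$, where $\psi'\in\cM$ and $\mathsf m$ is a monomial of degree at most $d$ in $(x_j)_{j\in S_l}$.
Its dimension is at most $n'=2n(s+1)^d$.
The operators $\partial_j$, $x_j$ and $\tilde\partial_j=\partial_j-x_j$ all commute.
Any product of the $\tilde\partial_j$ maps $\varphi$ to $e^\theta\psi_1'$ for some $\psi'\in\cM$.
Any product of the $\partial_j$ maps $\varphi=r-\psi_0$ to a derivative of $r$ minus $\psi_0'$, for some $\psi'\in\cM$.

For $j_1,\dots,j_{2d+1}\in S_l$, expand
\[
x_{j_1}\cdots x_{j_{2d+1}}\varphi=\prod_{i=1}^{2d+1}(\partial_{j_i}-\tilde\partial_{j_i})\varphi .
\]
If a term has at most $d$ factors $\partial_j$, substitute $\partial_j=\tilde\partial_j+x_j$; the term then lies in $\mathcal W$.
Otherwise it has at most $d$ factors $\tilde\partial_j$, and we substitute $\tilde\partial_j=\partial_j-x_j$.
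The term then lies in $\mathcal W$, apart from at most $2^d$ products of a monomial and a derivative of $r$.

Now apply $\Theta$.
Let $\mathsf V$ be the matrix with entries $v_{\alpha j_1}\cdots v_{\alpha j_{2d+1}}$, whose rows are indexed by $\mathcal A$ and whose columns are indexed by $S_l^{2d+1}$.
Each column is within distance $2^{3d+2}H^2\epsilon\le1$ of $\Theta\mathcal W$.
The entries of $\mathsf V\mathsf V^\top$ are $(\sum_{j\in S_l}v_{\alpha j}v_{\alpha'j})^{2d+1}$.
By \eqref{signs},
\[
(|\mathcal A|-1)s^{2d+1}\le\operatorname{tr}(P_{\Theta\mathcal W}\mathsf V\mathsf V^\top)
\le\sqrt{n'}\,s^{2d+1}\big(|\mathcal A|+|\mathcal A|^2s^{-(4d+2)/3}\big)^{1/2}.
\]
Therefore $n'(4/w+s^{-(4d+2)/3})\ge1/4$.
But $n'=O(p^{4(a+1)}s^d)=o(w)$, and $s^{d/3}\ge cp^{4(a+1)}$ by the choice of $d$.
The left-hand side thus tends to zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
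Take the strategy from Lemma~\ref{lem:game}, and fix its public coins.
Let $\epsilon_1=H^{-4}$, $\epsilon_{t+1}=\epsilon_t^{8d+9}$ and $\lambda_t=\epsilon_t^{8d+7}$.
Let $U_1,\dots,U_T$ be independent and uniform on $[1,2]^{S_0}$, extended by zero, and put $\be^{(t)}=\sum_{i\le t}\epsilon_iU_i$.
Then $\|\be^{(t)}\|_1\le H^{-3}$ and $\|\be^{(t+1)}-\be^{(t)}\|_1\le\lambda_tH^{-6}$.
Define
\[
\eta_t=\E\,P_{\be^{(t)}}^{t-1}\{\pi:\lambda(\be^{(t)},\cM(\pi))<\lambda_t\}.
\]
Lemma~\ref{lem:rank} gives $\eta_1\le1/H$.
For $t\ge2$, Lemma~\ref{lem:stable} lets us replace $P_{\be^{(t)}}^{t-1}$ by $P_{\be^{(t-1)}}^{t-1}$, at an expected cost of at most $\eta_{t-1}+2/H$.
Under the latter law, $\pi$ is independent of $U_t$, and Lemma~\ref{lem:rank} bounds the probability by $1/H$.
Hence $\eta_t\le\eta_{t-1}+3/H$, and $\eta_T\le3T/H$.

Since $8d+9\le300a/\gamma$, we have
\[
\ln(1/\epsilon_{T+1})=12d(8d+9)^{R+1}L\ln p\le C(300a/\gamma)^R\sqrt{\ln N\ln p}.
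\]
The assumption of the theorem therefore gives $\delta\le\epsilon_{T+1}\le\lambda_TH^{-6}$.
Draw $j^*$ uniformly from $[p]\setminus S_0$, and obtain $\be^*$ from $\be^{(T)}$ by setting coordinate $j^*$ to $\delta$.
This vector satisfies (C2).
Under $\be^{(T)}$, the output is independent of $j^*$.
By Lemma~\ref{lem:stable}, the output under $\be^*$ thus satisfies
\[
\Pr(j^*\in\widehat S)\le\frac k{p-Ls}+\frac{3T+2}H=\frac kp+o(1).
\]
Averaging over the public coins and applying Lemma~\ref{lem:game} gives the same bound for the original procedure, on average over a family of laws in the stated subclass of $\mathcal P(\delta)$.
Since $j^*\in S^*$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Write $x=\ln N/\ln p$.
We have $q\sqrt{\ln p/N}=N^{-1/2+o(1)}$, so Theorem~\ref{thm:upper} applies as soon as $(a-1)^{R-1}>11\tau x$.
This gives the upper bound.
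If $C(300a/\gamma)^R\le\tau\sqrt x$, then $R\le\ln p$ by (C1), and Theorem~\ref{thm:lower} bounds the worst-case probability of sure screening by $1/2+o(1)$.
This gives the lower bound.
\end{proof}

\end{document}
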